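# On-Average KL-Private Posterior Sampling and its equivalence to Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be computed from a sample of a Gibbs posterior that generalizes. Suppose the posterior is built from per-record losses and its On-Average KL-Privacy, which equals its generalization error, is bounded over all data distributions. We show that a non-interactive *locally* differentially private protocol can then simulate it, with a sample size independent of the data domain, the prior and the losses. The converse also holds. Consequently, some statistics that are easy under pure differential privacy are out of reach of posterior sampling. The area under the ROC curve takes $\Theta(\epsilon^{-1}\log\log N)$ records when scores have $N$ possible values, and it cannot be estimated when scores are real. The main tool is a sharp group privacy bound for posteriors computed from two different populations.

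**Keywords:** differential privacy, generalization, maximum entropy, local model, communication complexity

## 1 Introduction

Sampling from a Gibbs distribution is a basic tool of private data analysis. The exponential mechanism [15] does it, as does a Bayesian who publishes one draw from a posterior [9, 20, 23]. With an arbitrary score function on data sets, the exponential mechanism captures all of pure differential privacy (DP). In statistics and machine learning, however, the score is usually a sum of losses, one for each record.

Wang, Lei and Fienberg [21] found a special property of these max-entropy mechanisms. They introduced On-Average KL-Privacy, a much weaker requirement than DP, and proved that for this class it equals the expected generalization error. They also argued that little is lost by working within the class. There is good evidence for that view in PAC learning, where an additive score and a suitable prior give essentially optimal pure private learners [3]. We ask whether it holds in general:

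- Which statistical analyses can be carried out by a posterior sample that generalizes?

If sample sizes must not depend on the data domain, the answer is: exactly those that can be carried out in the *local* model, where each person randomizes their own record and there is no trusted curator. This holds for arbitrary hypothesis spaces, improper priors, unbounded losses and any post-processing.

The restriction affects everyday statistics. The area under the ROC curve (AUC), or Mann–Whitney statistic, can be released with Laplace noise from a constant number of records. For real-valued scores, no posterior sample with bounded generalization error can estimate it, whatever the sample size. On finite domains we find the sample complexity up to a constant factor.

**Related work:** Aminian et al. [2] express the generalization error of a Gibbs posterior as a symmetrized KL information. Foulds et al. [12] show that a particular posterior sampler is less efficient than perturbing sufficient statistics. Our lower bounds instead cover every choice of prior and losses. Kasiviswanathan et al. [14] identify the local model with statistical queries and separate it exponentially from the exponential mechanism. We show that for additive scores this gap is bounded independently of the domain, which is false for general private mechanisms.

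Local protocols for AUC are given in [4, 13], and [13] proves lower bounds for pairwise statistics in the non-interactive local model. Braverman and Weinstein [6] prove a $\log\log N$ bound on the information cost of comparing two numbers. These lower bounds concern protocols, whose transcript probabilities factor over the participants. A posterior also has a normalizing constant that depends jointly on all records, and controlling it is our main task. Communication complexity has also been used to study private learning [11].

We borrow several techniques: rejection sampling of product densities [5], the truncation analysis of importance sampling [8], the common-prefix argument for comparing numbers [17], sign-pattern counting [1], and the cavity method of statistical physics [16].

## 2 Symbols and Notation

A data set is $Z=(z_1,\dots,z_n)\in\mathcal Z^n$, and $Z[i\leftarrow z]$ is the result of replacing its $i$th record by $z$. All spaces are standard Borel and all functions are jointly measurable. Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $P(g)$ for $\int g\,dP$.

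A mechanism is $\epsilon_0$-DP [10] if replacing one record changes the probability of any event by a factor of at most $e^{\epsilon_0}$. The KL divergence between the two output laws is then at most $\epsilon_0^2/2$ [7].

## 3 Main Results

**Definition 1 (Max-entropy mechanism).** Let $\pi$ be a $\sigma$-finite measure on $\mathcal H$ and let $\ell_1,\dots,\ell_n:\mathcal H\times\mathcal Z\to\mathbb R$. The associated mechanism samples $h$ from
$$P_Z(dh)=\frac1{K(Z)}\exp\Big(-\sum_{i=1}^n\ell_i(h,z_i)\Big)\pi(dh),$$
where $0<K(Z)<\infty$ for every $Z$.

Theorem 4 of [21] uses one common loss, and Theorem 9 there lets the loss depend on $i$. We allow both.

**Definition 2 (On-Average KL-Privacy [21]).** Put
$$\epsilon(\mathcal D)=\frac1n\sum_{i=1}^n\mathbb E_{Z\sim\mathcal D^n,\,z\sim\mathcal D}\,\mathrm{KL}\big(P_Z\,\|\,P_{Z[i\leftarrow z]}\big).$$
We call the mechanism *$\epsilon$-private* if $\epsilon(\mathcal D)\le\epsilon$ for every $\mathcal D$.

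Some uniformity in $\mathcal D$ is needed for our question, since there is nothing to estimate about a single known distribution. The identity of [21] states that
$$\epsilon(\mathcal D)=\frac1n\sum_i\mathbb E\big[\ell_i(h,z)-\ell_i(h,z_i)\big],\qquad h\sim P_Z,$$
whenever these differences are integrable. Thus "$\epsilon$-private" can be read as "has on-average generalization error at most $\epsilon$". The condition applies to $h$ itself, before any post-processing.

**Definition 3 (Protocols and simulation).** In a *one-round protocol*, each user sends one message computed from their own record, private coins and public coins. An analyst computes the output from the messages and the public coins. The protocol is *$\epsilon_0$-locally private* if each message is $\epsilon_0$-DP for every value of the public coins.

An algorithm on $m$ records *$\eta$-simulates* an algorithm on $n$ records if, for every $\mathcal D$, their output laws under $\mathcal D^m$ and $\mathcal D^n$ are within total variation distance $\eta$.

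Throughout, we set
$$B=e\,\epsilon\, n(n+1)\log(n+2).$$

### 3.1 The equivalence to local privacy

**Theorem 4 (Generalization $\Leftrightarrow$ local privacy).** Let $\mathcal A$ be an $\epsilon$-private max-entropy mechanism on $n$ records, with $\epsilon<\infty$, followed by any post-processing. For all $\eta,\epsilon_0\in(0,1]$, it is $\eta$-simulated by each of the following.

**(a)** A one-round protocol with $n$ users, each sending $\exp\big(O(n\log n+n(B+1)/\eta)\big)$ bits.

**(b)** An $\epsilon_0$-locally private one-round protocol whose number of users depends only on $n,\epsilon,\eta,\epsilon_0$.

**(c)** If the output of $\mathcal A$ lies in a finite set $\Omega$: a post-processed $\epsilon_0$-DP max-entropy mechanism with one common bounded loss, whose number of records depends only on $n,\epsilon,\eta,\epsilon_0,|\Omega|$.

Conversely, every $\epsilon_0$-locally private one-round protocol is a post-processed $(\epsilon_0^2/2)$-private max-entropy mechanism.

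Proofs are in the Appendix. By part (c), for finite outputs the equivalence also holds for the class with one common loss.

*Remark 1 (The role of generalization).* Definition 1 alone is no restriction. On a countable domain, take $\mathcal H=\mathcal Z^n$ and $\ell_i(h,z)=-\log q(h_i\mid z)$, where $q$ is a positive kernel close to the identity. The sample then reveals the whole data set with high probability.

*Remark 2 (Structural loss).* As noted in [21], one can treat an entire data set as a single record. Any mechanism with positive densities then has the max-entropy form. But Definition 2 then concerns replacing the entire data set, and each user in Theorem 4 holds an entire data set.

### 3.2 Group privacy across populations

Lemma 6 of [21] shows that resampling $k$ records from the *same* population costs $k\epsilon(\mathcal D)$. We need to replace all records by records from a *different* population.

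**Lemma 5 (Change of population).** Consider an $\epsilon$-private max-entropy mechanism. For any $\mathcal D,\mathcal D'$ and independent $X\sim\mathcal D^n$, $Y\sim\mathcal D'^n$,
$$\mathbb E\,\mathrm{KL}(P_X\|P_Y)\le B\qquad\text{and}\qquad \sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(P_X\|P_{X[i\leftarrow y_i]}\big)\le B .$$
As $n\to\infty$, $B$ can be replaced by $(1+o(1))\,\epsilon n^2\log n$.

The first inequality is then sharp, including its leading constant (Section 5). Concentrated DP has quadratic group privacy [7], but it assumes worst-case bounds on all Rényi divergences. Here an average bound on KL divergence suffices, at the price of a logarithm.

Taking $\mathcal D'$ to be a point mass gives one probability measure $Q$ with $\mathbb E\,\mathrm{KL}(P_Z\|Q)\le B$ for all $\mathcal D$. In the language of [18], $Q$ is a distribution-independent prior.

### 3.3 Pairwise statistics

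**Definition 6 (Pairwise statistic).** Let records be $(x,y)\in[N]\times\{-1,+1\}$. For $f:[N]^2\to[0,1]$, put $\theta_f(\mathcal D)=\mathbb E f(x^+,x^-)$, where $x^+$ and $x^-$ are drawn independently from the conditional laws of $x$ given $y=+1$ and $y=-1$. An algorithm *estimates* $\theta_f$ if its output is within $1/20$ of $\theta_f(\mathcal D)$ with probability at least $3/4$, whenever both labels have probability at least $1/4$.

The AUC is the case $f(x,x')=\mathbf 1\{x>x'\}+\frac12\mathbf 1\{x=x'\}$.

Every $\theta_f$ is easy for a general private mechanism. Split the records into disjoint pairs. Add Laplace noise to the number of pairs with different labels and to the sum of $f$ over those pairs, and output the ratio. For $\epsilon\le1$ this gives an $\epsilon$-private estimator with $O(1/\sqrt\epsilon)$ records, for every $N$.

In the next three statements, max-entropy mechanisms may be post-processed, $c>0$ is an absolute constant, and the lower bounds are for $N$ larger than an absolute constant.

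**Theorem 7 (AUC).** For every $\epsilon>0$, an $\epsilon$-private max-entropy mechanism that estimates the AUC needs
$$n\ge c\,\log\log N\cdot\min\{1/\epsilon,\ (\log N)^{1/8}\}.$$
For $\epsilon\le1$, $O(\epsilon^{-1}\log\log N)$ records suffice. Hence the sample complexity is
$$\Theta(\epsilon^{-1}\log\log N)\qquad\text{for }(\log N)^{-1/8}\le\epsilon\le1 .$$
A max-entropy mechanism that is $1$-DP needs $n\ge(\log N)^{1/8}$.

Letting $N\to\infty$ shows that no finite $n$ and $\epsilon$ suffice for real-valued scores. For typical kernels the cost is polynomial in the bit length of a record.

**Theorem 8 (Most kernels).** For all but a $2^{-\Omega(N^2)}$ fraction of $f\in\{0,1\}^{N\times N}$, every $\epsilon$-private max-entropy mechanism that estimates $\theta_f$ satisfies
$$\epsilon n^2\log(n+2)\ge c\log N.$$
For every $f$ and $\epsilon\le1$, $O(\epsilon^{-1}\log N)$ records suffice.

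**Corollary 9.** Fix $\epsilon\in(0,1]$. A family of Boolean kernels can be estimated by $\epsilon$-private max-entropy mechanisms with a bounded number of records if and only if its public-coin randomized communication complexity is bounded.

For example, the probability that two records share a value can be estimated independently of the domain, while the probability that one exceeds the other cannot.

## 4 Connections to Other Models of Privacy

Table 1 compares four models on the AUC.

| Mechanisms | Privacy | $N$ scores | Real scores |
|---|---|---|---|
| Arbitrary | Pure DP | $O(1)$ | $O(1)$ |
| Max-entropy | On-Average KL | $\Theta(\log\log N)$ | impossible |
| Max-entropy | Pure DP | $(\log N)^{\Theta(1)}$ | impossible |
| One-round protocols | Local DP | $(\log N)^{\Theta(1)}$ | impossible |

*Table 1. Records needed to estimate the AUC with privacy parameter 1. The upper bounds in the last two rows follow from [4, 13] and the converse in Theorem 4. For lower bounds in the last row, see also [13].*

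Within the max-entropy class, weakening DP to On-Average KL-Privacy saves an exponential factor. Leaving the class removes the dependence on $N$ altogether, even under pure DP.

## 5 Examples

Two examples show how far the general bounds can be improved.

The first is the Bernoulli model with a uniform prior. After $k$ ones the posterior is $\mathrm{Beta}(k+1,n-k+1)$. The two KL divergences between the posteriors for $k$ and $k+1$ ones sum to $\frac1{k+1}+\frac1{n-k}$. With $k\sim\mathrm{Bin}(n-1,t)$,
$$\epsilon(\mathrm{Ber}(t))=t(1-t)\,\mathbb E\Big[\frac1{k+1}+\frac1{n-k}\Big]\le\frac{1-t}n+\frac tn=\frac1n .$$
The divergence between the posteriors for all zeros and all ones is $n\sum_{j\le n}1/j$. This is at least $\epsilon n^2\log n$ for $\epsilon=1/n$, so Lemma 5 is sharp.

The second is learning parities on $k$ bits. The exponential mechanism with the 0–1 loss uses $O(k)$ records, while local protocols need exponentially many [14]. An exponential overhead in Theorem 4(b) is therefore unavoidable. Our proof gives a doubly exponential one.

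## 6 Conclusion

For per-record losses, the posterior samples that generalize have the same domain-independent power as locally private protocols. This excludes some statistics that are easy under pure DP, and for the AUC we found the cost up to a constant factor.

Three questions remain open: the true overhead in Theorem 4(b), the roughly quadratic gap in Theorem 8, and whether the upper bounds of Theorems 7 and 8 can be attained with one common loss. Our constructions for those bounds use losses that depend on $i$. The lower bounds cover both cases.

## A Proofs of technical results

Fix a record $z_0$. Let $Z^0=(z_0,\dots,z_0)$ and $Q=P_{Z^0}$. For an $\epsilon$-private mechanism, the KL divergence between the posteriors of any two neighboring data sets is finite. To see this, apply Definition 2 to the uniform distribution on their records.

### Proof of Theorem 4

We use Lemma 5, which is proved independently below. Parts (b) and (c) are proved with error a constant multiple of $\eta$, which suffices.

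**(a)** Let $r_i(h,z)=\frac{dP_{Z^0[i\leftarrow z]}}{dQ}(h)$. Since the losses add,
$$\frac{dP_Z}{dQ}(h)=\frac{\prod_i r_i(h,z_i)}{C(Z)},\qquad C(Z)=\mathbb E_{h\sim Q}\prod_i r_i(h,z_i).$$
Jensen's inequality gives $C(Z)\ge e^{-U(Z)}$, where $U(Z)=\sum_i\mathrm{KL}(Q\|P_{Z^0[i\leftarrow z_i]})$. Lemma 5, applied to $(\mathcal D,\delta_{z_0})$ and to $(\delta_{z_0},\mathcal D)$, gives
$$\mathbb E\,\mathrm{KL}(P_Z\|Q)\le B,\qquad \mathbb E\,U(Z)\le B\qquad\text{for }Z\sim\mathcal D^n. \tag{1}$$

Put $T=\log n+8(B+1)/\eta$. Let $H_Z=\{h: r_i(h,z_i)\le e^T\text{ for all }i\}$ and $\Delta(Z)=P_Z(H_Z^c)$. Each $r_i$ has $Q$-mean one, so $Q(H_Z^c)\le ne^{-T}$. The standard inequality $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$ and (1) give $\mathbb E\Delta(Z)\le\eta/8$.

The public coins are $M=\lceil2e^{(n+1)T}\log(4/\eta)\rceil$ independent candidates $h_1,\dots,h_M\sim Q$. User $i$ accepts each $h_a$ independently with probability
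$$e^{-T}r_i(h_a,z_i)\,\mathbf 1\{r_i(h_a,z_i)\le e^T\}$$
and sends the $M$ decisions. The analyst post-processes the first candidate accepted by everyone, or $h_1$ if there is none.

Given $Z$, a candidate is accepted by everyone with probability $s(Z)=e^{-nT}C(Z)(1-\Delta(Z))$, and it then has law $P_Z(\cdot\mid H_Z)$. So the selected candidate is within total variation $\Delta(Z)+(1-s(Z))^M$ of $P_Z$.

By Markov's inequality, outside an event of probability $\eta/2$ we have $\Delta\le1/2$ and $U\le4(B+1)/\eta\le T$. In that case $s\ge\frac12e^{-(n+1)T}$, so $(1-s)^M\le\eta/4$. The total error is at most $\eta/8+\eta/2+\eta/4<\eta$.

**(b)** Write $\rho$ for the public coins in (a) and $R=2^M$ for the number of possible messages. Let $\varphi_{\rho,i,b}(z)$ be the probability that user $i$, holding $z$, sends $b\in[R]$. Given $\rho$, the $n$ messages are independent, with laws $\nu_i(b)=\mathcal D(\varphi_{\rho,i,b})$.

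Assign $k$ new users to each pair $(i,b)$. Each sends one bit with mean $\frac12+\frac{\epsilon_0}4\varphi_{\rho,i,b}(z)$, which is $\epsilon_0$-DP. This gives an unbiased estimate of $\nu_i(b)$ with standard deviation at most $2/(\epsilon_0\sqrt k)$.

The analyst projects each estimated vector onto the simplex in $\ell_1$, which at most doubles its $\ell_1$ error. The analyst then samples $n$ messages from the projected laws and proceeds as in (a). The added total variation error is at most $2nR/(\epsilon_0\sqrt k)$. Take $k=\lceil(2nR/(\epsilon_0\eta))^2\rceil$.

**(c)** The protocol in (a) outputs $\omega\in\Omega$ with probability
$$\mu_{\mathcal D}(\omega)=\mathbb E_\rho\sum_{b\in[R]^n}q(\omega\mid\rho,b)\prod_{i=1}^n\mathcal D(\varphi_{\rho,i,b_i}),$$
where $q$ is the analyst's rule. For $x\in[0,1]$ and $\tau\in(0,1]$ we have $x\le(e^{\tau x}-1)/\tau\le x+\tau$. Substitute this in each factor and expand. Up to an error of $R^n((1+\tau)^n-1)$,
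$$\mu_{\mathcal D}(\omega)\approx\tau^{-n}\sum_{S\subseteq[n]}(-1)^{n-|S|}W_{\omega,S}(\mathcal D), \tag{2}$$
where
$$W_{\omega,S}(\mathcal D)=\mathbb E_\rho\sum_b q(\omega\mid\rho,b)\exp\Big(\tau\sum_{i\in S}\mathcal D(\varphi_{\rho,i,b_i})\Big).$$
Fix $\tau$ so that this error is at most $\eta/|\Omega|$.

Consider the following mechanism on $m$ records with empirical distribution $\hat{\mathcal D}$. Its hypotheses are a symbol $\bot$ and the tuples $(\omega,S,\rho,b)$. The symbol $\bot$ has prior mass $1$ and loss $0$. A tuple has prior $q(\omega\mid\rho,b)\,\mathbb P(d\rho)$ and loss $-\frac\tau m\sum_{i\in S}\varphi_{\rho,i,b_i}(z)$.

The posterior probability of the label $(\omega,S)$, divided by that of $\bot$, is exactly $W_{\omega,S}(\hat{\mathcal D})$. The probability of $\bot$ is at least $1/(1+(2eR)^n)$. By Hoeffding's inequality, some number $J$ of independent draws estimates all these ratios to any prescribed accuracy and confidence, with $J$ independent of $m$ and of the data. Using (2) and projecting onto the simplex, we obtain a law within expected total variation $O(\eta)$ of $\mu_{\hat{\mathcal D}}$. We output a sample from it.

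Now $\mathbb E\mu_{\hat{\mathcal D}}$ is the output law of the protocol on $n$ records drawn with replacement from the $m$ records. It is therefore within $n^2/m$ of $\mu_{\mathcal D}$. The $J$ draws together form one max-entropy mechanism with a common loss in $[-Jn/m,0]$, which is $(2Jn/m)$-DP. Take $m\ge\max\{n^2/\eta,\,2Jn/\epsilon_0\}$.

**Converse.** Let $h$ consist of the public coins and the messages, and let $\pi$ be its law on input $Z^0$. Let $e^{-\ell_i(h,z)}\in[e^{-\epsilon_0},e^{\epsilon_0}]$ be the likelihood ratio of message $i$ under $z$ against $z_0$. This is Definition 1 with $K\equiv1$, and the mechanism is $\epsilon_0$-DP. ∎

### Proof of Lemma 5

First fix $X$ and $Y$. For $S\subseteq[n]$, let $Z_S$ agree with $Y$ on $S$ and with $X$ elsewhere. Write $P_S$ for its posterior and $F(S)=\log K(Z_S)$.

For $i\in S$ and $j\notin S$, put $S^-=S\setminus\{i\}$, $S^+=S\cup\{j\}$ and $S'=S^-\cup\{j\}$. The total losses of $S^-$ and $S^+$ have the same sum as those of $S$ and $S'$. Taking expectations of log-density ratios under $P_S$ gives
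$$F(S^-)+F(S^+)-F(S)-F(S')=\mathrm{KL}(P_S\|P_{S^-})+\mathrm{KL}(P_S\|P_{S^+})-\mathrm{KL}(P_S\|P_{S'}).$$

Let $F_m$, $\alpha_m$ and $\beta_m$ be the averages of $F(S)$, $\mathrm{KL}(P_S\|P_{S^+})$ and $\mathrm{KL}(P_S\|P_{S^-})$ over $|S|=m$ and the added or removed index. Drop the last divergence above and average. For $1\le m<n$,
$$F_{m+1}-2F_m+F_{m-1}\le\alpha_m+\beta_m .$$

The change in total loss from $\emptyset$ to $[n]$ is the sum of the changes from $\emptyset$ to the singletons. Therefore
$$\begin{aligned}\mathrm{KL}(P_X\|P_Y)&=n\alpha_0+F_n-F_0-n(F_1-F_0)\\&=n\alpha_0+\sum_{m=1}^{n-1}(n-m)(F_{m+1}-2F_m+F_{m-1})\\&\le\sum_{m=0}^{n-1}(n-m)(\alpha_m+\beta_{m+1}).\end{aligned}$$
Let $a_m=\mathbb E_{X,Y}(\alpha_m+\beta_{m+1})$. The second quantity in the lemma is $n\,\mathbb E\alpha_0$. So both quantities are at most $\sum_m(n-m)a_m$.

Apply Definition 2 to the mixture $(1-t)\mathcal D+t\mathcal D'$. Keep only the cases in which the old and the new record come from different components. This gives
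$$\epsilon\ge\sum_{m=0}^{n-1}\binom{n-1}m t^{m+1}(1-t)^{n-m}a_m .$$
Divide by $t$ and integrate over $[\tau,1]$. The substitution $t=\tau+(1-\tau)s$, with $t\ge(1-\tau)s$, shows that
$$\binom{n-1}m\int_\tau^1t^m(1-t)^{n-m}dt\ge(1-\tau)^{n+1}\frac{n-m}{n(n+1)} .$$
Hence
$$\sum_m(n-m)a_m\le\frac{\epsilon\,n(n+1)\log(1/\tau)}{(1-\tau)^{n+1}} .$$
The choice $\tau=1/(n+2)$ bounds this by $B$. The choice $\tau=1/(n\log n)$ gives the asymptotic statement. ∎

### Two auxiliary lemmas

The first is a version of the importance sampling bound of [8].

**Lemma 10.** Let $L=dP/dP'>0$, let $g$ take values in $[0,1]$, and let $h_1,\dots,h_M\sim P'$ be independent. Put $\hat G=\sum_ag(h_a)L(h_a)/\sum_aL(h_a)$. For $T>1$,
$$\mathbb E|\hat G-P(g)|\le2\sqrt{e^T/M}+4P(L>e^T),\qquad P(L>e^T)\le\frac{\mathrm{KL}(P\|P')}{T-1}.$$

*Proof.* Let $A(g)=\frac1M\sum_ag(h_a)L(h_a)$, which has mean $P(g)$. Its part with $L\le e^T$ has variance at most $e^T/M$. The rest is nonnegative, with mean at most $P(L>e^T)$. So $\mathbb E|A(g)-P(g)|\le\sqrt{e^T/M}+2P(L>e^T)$. Apply this to $g$ and to $1$, and use $|\hat G-A(g)|\le|1-A(1)|$.

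For the tail bound, write $\mathrm{KL}(P\|P')=P'(L\log L-L+1)$. The integrand is nonnegative, and it is at least $(T-1)L$ where $L>e^T$. ∎

**Lemma 11.** There is an absolute constant $\delta>0$ with the following property. Suppose two parties can compute $f$ with error probability $\delta$ using public coins and $\kappa\ge1$ bits. Then for $\epsilon\le1$, some $\epsilon$-private max-entropy mechanism estimates $\theta_f$ from $O(\kappa/\epsilon)$ records.

*Proof.* Two record holders can exchange labels and, if the labels differ, compute $f(x^+,x^-)$. Pad this protocol so that they alternate and each sends exactly $\kappa'=O(\kappa)$ bits. Modify it so that each party, independently with probability $\delta$, sends uniformly random bits throughout. Given the public coins, the probability of a transcript is then a product of two factors, one for each party:
$$(1-\delta)\,\mathbf 1\{\text{the party's bits follow the protocol on its record}\}+\delta2^{-\kappa'}.$$

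Choose $m$ disjoint ordered pairs of indices uniformly at random and run the protocol on each. Let $h$ list the pairs, public coins and transcripts. This is a max-entropy mechanism with $K\equiv1$. The loss $\ell_i$ is zero if $i$ is not chosen, and lies in $[0,\kappa'+\log(1/\delta)]$ otherwise. Each index is chosen with probability $2m/n$, so every divergence in Definition 2 is at most $\frac{2m}n(\kappa'+\log(1/\delta))$.

A pair has different labels with probability at least $3/8$. For a large absolute constant $m$, the average of $f$ over such pairs is within $1/20$ of $\theta_f$ with probability at least $0.9$. With $\delta=1/(30m)$, all $m$ runs are correct with probability at least $0.9$. ∎

### Proof of Theorem 7

Two numbers in $[N]$ can be compared with any constant error probability using public coins and $O(\log\log N)$ bits [19]. Lemma 11 gives the upper bound.

For the lower bound, we show that the label of one record has little effect on the output unless that record suffers a large privacy loss.

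*Step 1: the distributions.* Let $d$ be the largest integer with $(d+2)^d<N$. Then $\log d\sim\log\log N$, and $d^{1/7}\ge(\log N)^{1/8}\log\log N$ for large $N$. As scores, use the words in $\{0,\dots,d+1\}^d$ in lexicographic order, and one more score below them all. Let $z_0$ have this lowest score and label $-1$.

For $v\in[d]^d$, $j\in[d]$ and $s=\pm1$, put
$$x(v,j,s)=(v_1,\dots,v_{j-1},v_j+s,0,\dots,0).$$
This word is above $v$ if $s=1$ and below $v$ if $s=-1$. For $\sigma=\pm1$, let $\mathcal D_v^\sigma$ be the law of $(x(v,j,s),\sigma s)$ for uniform $j$ and $s$. Define
$$\mathcal D_{v,t}=\tfrac12\delta_{z_0}+\tfrac t2\mathcal D_v^++\tfrac{1-t}2\mathcal D_v^- .$$

The positive label has probability $1/4$. A positive record has $s=1$ with probability $t$. A negative record equals $z_0$ with probability $2/3$, and otherwise has $s=-1$ with probability $t$. Two scores with the same $s$ are identically distributed. So the AUC is
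$$\tfrac23+\tfrac13\big(t^2+t(1-t)\big)=\tfrac23+\tfrac t3 .$$

Let $g(h)$ be the probability that the post-processed output exceeds $5/6$. Draw $v$ uniformly, draw $Z\sim\mathcal D_{v,t}^n$, and put $G(t)=\mathbb E\,P_Z(g)$. This is a polynomial in $t$, and accuracy gives $G(3/4)-G(1/4)\ge1/2$. Fix $t\in[1/4,3/4]$ with $G'(t)\ge1$. Then
$$1\le G'(t)=\frac12\sum_{i=1}^n\mathbb E\big[P_{Z[i\leftarrow z^+]}(g)-P_{Z[i\leftarrow z^-]}(g)\big], \tag{3}$$
where $z^\sigma\sim\mathcal D_v^\sigma$ is independent of $Z$ given $v$.

*Step 2: replacing the other records by posterior samples.* Fix $i$ and put $Q_i=P_{Z[i\leftarrow z_0]}$. Let $W=(h_1,\dots,h_M)$ consist of conditionally independent draws from $Q_i$. Define
$$\phi(W,z)=\frac{\sum_ag(h_a)\,e^{\ell_i(h_a,z_0)-\ell_i(h_a,z)}}{\sum_ae^{\ell_i(h_a,z_0)-\ell_i(h_a,z)}}\in[0,1].$$
This is the estimator of Lemma 10 for $P_{Z[i\leftarrow z]}(g)$. The normalizing constants cancel, so $\phi$ depends on the other records only through $W$.

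Put $k_i^\sigma=\mathbb E\,\mathrm{KL}(P_{Z[i\leftarrow z^\sigma]}\|Q_i)$. By Lemma 10,
$$\mathbb E\big|\phi(W,z^\sigma)-P_{Z[i\leftarrow z^\sigma]}(g)\big|\le2\sqrt{e^T/M}+\frac{4k_i^\sigma}{T-1}. \tag{4}$$
Under $\mathcal D_{v,t}$, each component $\mathcal D_v^\sigma$ has weight at least $1/8$ and $z_0$ has weight $1/2$. Definition 2 therefore gives
$$\sum_i(k_i^++k_i^-)\le16\,n\epsilon. \tag{5}$$

*Step 3: the samples reveal little about $v$.* The event $z_i=z_0$ has probability $1/2$, so Lemma 5 gives $\mathbb E\,\mathrm{KL}(Q_i\|Q)\le2B$. Hence
$$I(v;W)\le\mathbb E\,\mathrm{KL}(Q_i^{\otimes M}\|Q^{\otimes M})\le2MB .$$
The digits of $v$ are independent, so $\sum_jI(v_j;W,v_{<j})=I(v;W)$.

Replace $v_j$ in $z^\sigma$ by an independent uniform digit $u\in[d]$. By Pinsker's and Jensen's inequalities, this changes the law of $(W,z^\sigma)$ by at most $\sqrt{MB/d}$ in total variation. After the replacement, $\sigma$ enters only through the pair $(u+s,\sigma s)$, which is independent of $(W,j,v_{<j})$. The laws of this pair for $\sigma=\pm1$ are at distance $2/d$. Therefore
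$$\mathbb E\phi(W,z^+)-\mathbb E\phi(W,z^-)\le2\sqrt{MB/d}+2/d. \tag{6}$$

*Step 4: choosing parameters.* Combining (3)–(6),
$$1\le n\Big(\sqrt{MB/d}+\frac1d+2\sqrt{e^T/M}\Big)+\frac{32\,n\epsilon}{T-1}. \tag{7}$$
If $n>d^{1/7}$ or $n\epsilon>\log d$, the claimed bound holds. Otherwise $B=O(d^{1/7}\log^2d)$. Take $M=\lceil\sqrt d\rceil$ and $T=\frac17\log d$. The first term of (7) is $O(d^{-1/28}\log d)$, so $n\epsilon\ge(1-o(1))(\log d)/224$. This proves the lower bound.

Finally, suppose the mechanism is $1$-DP. The likelihood ratio in Step 2 is at most $e<e^T$, so the tail term of Lemma 10 vanishes. Group privacy gives $\mathrm{KL}(Q_i\|Q)\le n$. Thus (7) holds without its last term and with $n$ in place of $B$. With the same $M$ and $T$, this is impossible for $n\le d^{1/7}$. ∎

### Proof of Theorem 8

For the upper bound, apply Lemma 11 to the protocol that sends both scores.

For the lower bound, let $\mathcal D_{x,x'}$ be uniform on $\{(x,+1),(x',-1)\}$, so that $\theta_f(\mathcal D_{x,x'})=f(x,x')$. Let $g(h)$ be the probability that the output exceeds $1/2$. Accuracy gives $\mathbb E|P_Z(g)-f(x,x')|\le1/4$.

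Apply Lemma 10 to $P_Z$ and $Q$, with $T=1+160(B+1)$ and $M=\lceil6400e^T\rceil$. By (1), $\mathbb E|\hat G-f(x,x')|\le0.3$. For $u$ uniform on $[0,1]$, the bit $\mathbf 1\{\hat G>u\}$ therefore differs from $f(x,x')$ with probability at most $0.3$.

The labels of the $n$ records, the samples $h_a$ and the level $u$ have a joint law that does not depend on $(x,x')$. Fix them so that the bit is wrong on at most $0.3N^2$ pairs $(x,x')$. Grouping the losses by label, the condition $\hat G>u$ takes the form
$$\sum_{a=1}^M(g(h_a)-u)\,U_a(x)\,V_a(x')>0 .$$
Subtract a small constant to remove zero entries. We find that $f$ agrees, on at least $70\%$ of its entries, with the strict sign pattern of a matrix of rank at most $M+1$.

Warren's theorem [22] states that $p$ real polynomials of degree at most $k$ in $l\le p$ variables have at most $(4ekp/l)^l$ strict sign patterns. Take $r=\lfloor\sqrt N\rfloor$, $p=N^2$, $k=2$ and $l=2Nr$. Matrices of rank at most $r$ then have at most $(4eN/r)^{2Nr}=2^{o(N^2)}$ patterns.

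Each pattern is within Hamming distance $0.3N^2$ of at most $2^{0.89N^2}$ kernels. For every kernel outside these balls we must have $M+1>r$, and hence $B=\Omega(\log N)$. ∎

### Proof of Corollary 9

Bounded communication gives bounded sample size by error reduction and Lemma 11.

Conversely, apply Theorem 4(a) with $\eta=1/20$. Two parties holding $x$ and $x'$ draw $n$ uniform labels with public coins. The first plays the users with label $+1$, and the second plays the others. This runs the protocol on $\mathcal D_{x,x'}^n$. Rounding its output gives $f(x,x')$ with probability at least $0.7$, and the number of bits depends only on $n$ and $\epsilon$. ∎
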